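# MINRES AND RATIONAL MINRES ON POSITIVE-DEFINITE SYSTEMS: WHEN AND HOW FAST THE SOLUTION NORMS GROW

Claude

*Autonomous unpublished manuscript*

**Abstract.** When MINRES is started from zero on a positive-definite system $Ax=b$, a theorem of Fong and Saunders says that in exact arithmetic the solution norms $\|x_k\|$ increase. With $r_k=b-Ax_k$, we show that even $\|x_k\|/(\|b\|^2-\|r_k\|^2)$ increases, that no faster growth can be deduced from the residual norms, and that $\|x_k\|$ is a convex function of $\|r_k\|^2$. We then minimize the residual over rational Krylov subspaces with complex poles $-1/\tau_k$, MINRES being the case $\tau_k=0$. The solution norms are monotonic on every Hermitian positive-definite system if and only if, for all $k$,
$$\operatorname{Re}\tau_k\ge0,\qquad \Big|\sum_{i\le k}\tau_i\Big|\ge\Big|\sum_{i<k}\tau_i\Big|,\qquad \operatorname{Re}\sum_{i<j\le k}\tau_i\tau_j\ge0,$$
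and the same sharp growth bound then holds. The first condition characterizes monotonic errors. Given the first, the second characterizes monotonic backward errors.

**Key words.** minimum residual method, MINRES, MINARES, rational Krylov subspace, shift-and-invert preconditioning, monotonicity, backward error

## 1. Introduction

The minimum residual method (MINRES) [17] solves Hermitian equations $Ax=b$ by minimizing $\|b-Ax\|$ over expanding Krylov subspaces. Fong and Saunders [4, Thm 2.3] proved that its iterates increase in norm if $A$ is positive definite, as Steihaug [21] had done for the conjugate gradient method (CG) [9]. The property matters for trust-region methods and for stopping rules based on backward errors. We ask how fast the norms must grow, and how far the subspaces can be changed before growth is lost.

Given complex numbers $\tau_1,\tau_2,\dots$, define
$$q_k(\lambda)\equiv\prod_{i=1}^k(1+\tau_i\lambda)=1+a_k\lambda+c_k\lambda^2+\cdots,\qquad a_k=\sum_{i\le k}\tau_i,\qquad c_k=\sum_{i<j\le k}\tau_i\tau_j .$$
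The rational Krylov subspaces [18, 7] with poles $-1/\tau_i$, and the iterates of *rational MINRES*, are
$$\mathcal Q_k\equiv\{p(A)q_k(A)^{-1}b:\ \deg p<k\},\qquad x_k\equiv\arg\min_{x\in\mathcal Q_k}\|b-Ax\|. \tag{1.1}$$
Ordinary MINRES has every $\tau_k=0$. Barring breakdown, flexible GMRES [19] with preconditioners $I+\tau_kA$ generates the iterates (1.1). Residual minimization over rational Krylov subspaces is also used for families of shifted systems [1] and, with the normal equations, for ill-posed problems [11, 10].

The theorem of Fong and Saunders has been extended in several ways. Dahito and Orban [2] and Liu and Roosta [13] treat indefinite matrices up to the first detection of nonpositive curvature. Montoison, Orban, and Saunders [15] prove similar monotonicity results for MINARES. These works use polynomial Krylov subspaces. For approximations to matrix functions, Frommer [5] and Schweitzer [20] obtain monotonic errors in polynomial and extended Krylov subspaces respectively. We know of no earlier sharp growth rate for the MINRES solution norms, nor of a description of the poles that preserve their growth.

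Our main result (Theorem 2.4) supplies both. The norms $\|x_k\|$ are monotonic on every positive-definite system exactly when, for all $k\ge1$,
$$\text{(C1)}\ \ \operatorname{Re}\tau_k\ge0,\qquad \text{(C2)}\ \ |a_k|\ge|a_{k-1}|,\qquad \text{(C3)}\ \ \operatorname{Re}c_k\ge0 .$$
In that case, until termination,
$$\|x_k\|>\frac{\|b\|^2-\|r_k\|^2}{\|b\|^2-\|r_j\|^2}\,\|x_j\|>\|x_j\|\qquad(1\le j<k). \tag{1.2}$$
The factor is best possible for every residual history. When $|\arg\tau_k|\le\pi/4$ for all $k$, which includes ordinary MINRES, we strengthen (1.2) to convexity. For ordinary MINRES we also determine all possible pairs of sequences $\|r_k\|$, $\|x_k\|$.

**1.1. Notation.** Arithmetic is exact, $x_0=0$, $b\ne0$, and $r_k\equiv b-Ax_k$. Except in §4.3, $A$ is Hermitian positive definite (hpd, or $A\succ0$) and $x^*=A^{-1}b$. We write $v^H$ for the conjugate transpose, $\|v\|$ for the 2-norm, and $\|v\|_A^2=v^HAv$. All matrices $I+\tau_kA$ are assumed nonsingular, which is automatic for hpd $A$ under (C1). "Every hpd system" means every such system, of any dimension. The degree of the minimal polynomial of $A$ with respect to $b$ is $\ell$. The sector $\{\tau:|\arg\tau|\le\pi/(2\mu)\}\cup\{0\}$ is denoted by $\mathcal S_\mu$.

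## 2. Minimum residuals in rational Krylov subspaces

The subspaces $\mathcal Q_k$ are nested, with $\mathcal Q_0=\{0\}$ and $\dim\mathcal Q_k=k$ for $k\le\ell$. The last of them, $\mathcal Q_\ell$, is the invariant subspace generated by $b$, so $x_\ell=x^*$. A vector $x\in\mathcal Q_k$ with $k\le\ell$ determines its rational function $p/q_k$ uniquely. This function does not depend on the choice of $k$, and we call it $x(\lambda)$.

**2.1. Rational MINRES.** Let $P_k$ be the orthogonal projector onto $\mathcal U_k\equiv A\mathcal Q_k$. Then $Ax_k=P_kb$, $r_k\perp\mathcal U_k$, and
$$t_k\equiv\|Ax_k\|^2=\|b\|^2-\|r_k\|^2 .$$
The residual is $r_k=\phi_k(A)b$, where
$$\phi_k(\lambda)=1-\lambda x_k(\lambda)=\pi_k(\lambda)/q_k(\lambda),\qquad \deg\pi_k\le k,\quad\pi_k(0)=1 .$$
Our analysis rests on two Taylor coefficients of its reciprocal,
$$\psi_k(\lambda)\equiv1/\phi_k(\lambda)=1+\sigma_k\lambda+\omega_k\lambda^2+\cdots .$$
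Note that $x_k(0)=\sigma_k$.

Define an operator $B_k$ on $\mathcal U_k$ by $B_k(Ax)=P_kx$ for $x\in\mathcal Q_k$, and put $h_k\equiv\operatorname{tr}B_k$. Since $(Ay)^HB_k(Ax)=y^HAx$ for $x,y\in\mathcal Q_k$, the operator is hpd. For $j<k$, its compression to $\mathcal U_j$ is $B_j$.

Several ingredients are familiar. Part (b) below is the rational form of the relation between residual polynomials and harmonic Ritz values [16]. The number $\sigma_k=-\phi_k'(0)$ is a standard tool in regularization theory [8, 10]. The component of $x_k$ along $r_k$ is separated from the rest in [12], there in order to obtain pseudoinverse solutions.

**THEOREM 2.1.** *For any poles and $0\le j\le k\le\ell$:*

(a) $P_kx=x-x(0)r_k$ *for all $x\in\mathcal Q_k$.*

(b) $\pi_k(\lambda)=\det(I-\lambda B_k)$.

(c) $\sigma_k=a_k+h_k$ *and* $\omega_k=c_k+a_kh_k+\frac12(h_k^2+\operatorname{tr}B_k^2)$.

(d) *All Taylor coefficients of $\pi_j/\pi_k=1+(h_k-h_j)\lambda+\cdots$ are nonnegative.*

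*Proof.* (a) If $x(\lambda)=p/q_k$, then $p-p(0)\pi_k$ has degree at most $k$ and vanishes at $0$. Hence
$$x-x(0)r_k=Az,\qquad z\in\mathcal Q_k,\qquad z(\lambda)=\frac{x(\lambda)-x(0)\phi_k(\lambda)}{\lambda}. \tag{2.1}$$
Now use $r_k\perp\mathcal U_k$.

(b) By (2.1), $B_k$ is similar to the map $p\mapsto(p-p(0)\pi_k)/\lambda$ on polynomials of degree less than $k$. Let $\pi_k=1+\pi_{k1}\lambda+\dots+\pi_{kk}\lambda^k$. In the monomial basis, the map is the companion matrix with first column $-(\pi_{k1},\dots,\pi_{kk})^T$ and ones on the superdiagonal. Its characteristic polynomial is $s^k+\pi_{k1}s^{k-1}+\dots+\pi_{kk}$.

(c) By (b), near $\lambda=0$ we have $1/\pi_k=\exp\big(\sum_{m\ge1}\operatorname{tr}(B_k^m)\lambda^m/m\big)$. Multiply by $q_k$.

(d) Use the same expansion. Cauchy interlacing and $B_k\succ0$ give $\operatorname{tr}B_k^m\ge\operatorname{tr}B_j^m$ for every $m$. □

**THEOREM 2.2.** *Let $0\le j<k\le\ell$, $d=x_k-x_j$, $v=Ad$, and $\Delta=t_k-t_j$. For any poles:*

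(a) $v\in\mathcal U_k$, $v\perp\mathcal U_j$, *and* $\|v\|^2=v^Hr_j=\Delta$.

(b) $v^Hx=x(0)\Delta$ *for $x\in\mathcal Q_j$, and* $r_k^Hx=x(0)\|r_k\|^2$ *for $x\in\mathcal Q_k$.*

(c) $\|P_kx_j\|^2=\|P_jx_j\|^2+|\sigma_j|^2\Delta$.

(d) $(P_kd)^HP_kx_j=\sigma_j\,d^HAd+\omega_j\Delta$.

(e) *If $\operatorname{Re}a_j\le\operatorname{Re}a_k$, then $\Delta>0$, and $\gamma\equiv d^HAd/\Delta$ satisfies $0<\gamma\le h_k-h_j$. The last inequality is an equality if $k=j+1$.*

*Proof.* (a) We have $v=r_j-r_k=(P_k-P_j)b$ and $v\perp r_k$.

(b) Combine (a) with Theorem 2.1(a).

(c) Theorem 2.1(a) gives $P_kx_j=x_j-\sigma_jr_k=P_jx_j+\sigma_jv$. The last two terms are orthogonal.

(d) By (2.1), $P_jx_j=Az$, where $z\in\mathcal Q_j$ and $z(\lambda)=\phi_j(\psi_j-1-\sigma_j\lambda)/\lambda^2$. Thus $z(0)=\omega_j$, and (b) gives
$$(P_kd)^HP_kx_j=d^H(Az+\sigma_jv)=\omega_j\Delta+\sigma_jd^HAd .$$

(e) The number $h_k-h_j$ is the trace of the compression of $B_k$ to $\mathcal U_k\cap\mathcal U_j^\perp$, and so is positive. Hence $\operatorname{Re}d(0)=\operatorname{Re}(\sigma_k-\sigma_j)>0$ and $d\ne0$. That subspace has dimension $k-j$ and contains $v$, and $\gamma=v^HB_kv/v^Hv$. □

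**2.2. Solution norms.** We first compare two iterates that need not be consecutive. The proof shows that the components along $r_k$ and orthogonal to $r_k$ each grow by the required factor.

**THEOREM 2.3.** *Let $1\le j<k\le\ell$ and suppose that*
$$0\le\operatorname{Re}a_j\le\operatorname{Re}a_k,\qquad|a_j|\le|a_k|,\qquad\operatorname{Re}c_j\ge0 . \tag{2.2}$$
*Then rational MINRES on an hpd system has $0<t_j<t_k$ and $\|x_k\|>(t_k/t_j)\|x_j\|$.*

*Proof.* Theorem 2.2(e), applied to the pairs $(0,j)$ and $(j,k)$, gives $0<t_j<t_k$. Keep the notation of that theorem and put $\eta=\Delta/t_j$, so that $1+\eta=t_k/t_j$. Let $\theta$ be the largest eigenvalue of $B_j$. The definition of $B_j$ gives
$$x_j^HAx_j\le\theta t_j,\qquad\|P_jx_j\|^2\le\theta^2t_j,$$
while (2.2) and Theorem 2.1(c) give $\operatorname{Re}\sigma_j\ge\theta$ and $\operatorname{Re}\omega_j\ge\theta^2$.

The vectors $x_j$ and $d$ are independent, because $Ax_j$ and $Ad$ are nonzero and orthogonal. By Theorem 2.2(b) and the Cauchy–Schwarz inequality,
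$$|\sigma_j|^2\Delta^2=|d^HAx_j|^2<(x_j^HAx_j)(d^HAd)\le\theta t_j\gamma\Delta .$$
Therefore
$$\gamma\operatorname{Re}\sigma_j>\eta|\sigma_j|^2 . \tag{2.3}$$

Put $y=P_kx_j$. From (2.3) and Theorem 2.2(c), (d),
$$\operatorname{Re}\,(P_kd)^Hy=\Delta\gamma\operatorname{Re}\sigma_j+\Delta\operatorname{Re}\omega_j>\eta|\sigma_j|^2\Delta+\eta\theta^2t_j\ge\eta\|y\|^2 .$$
Since $P_kx_k=y+P_kd$, we obtain $\|P_kx_k\|\|y\|>(1+\eta)\|y\|^2$, and so
$$\|P_kx_k\|>(1+\eta)\|P_kx_j\| . \tag{2.4}$$

Next, $h_k\ge h_j+\gamma$ and (2.2) imply
$$|\sigma_k|^2=h_k^2+2h_k\operatorname{Re}a_k+|a_k|^2\ge|a_j+h_j+\gamma|^2=|\sigma_j+\gamma|^2 .$$
By (2.3), $|\sigma_j+\gamma||\sigma_j|\ge|\sigma_j|^2+\gamma\operatorname{Re}\sigma_j>(1+\eta)|\sigma_j|^2$. Hence
$$|\sigma_k|>(1+\eta)|\sigma_j| . \tag{2.5}$$

Theorem 2.1(a) gives $\|x_i\|^2=\|P_kx_i\|^2+|\sigma_i|^2\|r_k\|^2$ for both $i=j$ and $i=k$. The result follows from (2.4) and (2.5). □

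Our main theorem follows. For $\tau_k\equiv0$, statement (a) is the theorem of Fong and Saunders [4, Thm 2.3], and (b) sharpens it.

**THEOREM 2.4.** *For rational MINRES with a given sequence $\tau_1,\tau_2,\dots$, the following are equivalent:*

(a) *On every hpd system, $\|x_k\|$ is nondecreasing for $0\le k\le\ell$.*

(b) *On every hpd system, (1.2) holds for $1\le j<k\le\ell$.*

(c) *Conditions* (C1), (C2), *and* (C3) *hold.*

*Proof.* Conditions (C1)–(C3) imply (2.2) for all $j<k$, so (c) implies (b). Clearly (b) implies (a). Theorem 4.3(a) below shows that (a) implies (c). □

Every sequence in $\mathcal S_2$ satisfies (C1)–(C3). In particular, negative real poles and poles at infinity may be mixed in any order. Outside $\mathcal S_2$ the order matters. The sequence $(2,\,1+2\mathrm i,\,1+2\mathrm i,\,0,0,\dots)$ satisfies all three conditions, whereas $(1+2\mathrm i,\,1+2\mathrm i,\,2,\,0,0,\dots)$ violates (C3). No condition is redundant: after padding with zeros, the sequences $(-1)$, $(\mathrm i,-\mathrm i)$, and $(\mathrm i,\mathrm i)$ violate only (C1), only (C2), and only (C3) respectively.

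Complex poles are often taken in conjugate pairs. If (C1) holds and $q_j$, $q_k$ are real polynomials, then $q_j$ and $q_k/q_j$ have nonnegative coefficients, which implies (2.2). Thus (1.2) holds for arbitrary conjugate pairs in the closed left half-plane, provided that iterates are compared only when all pairs are complete.

**2.3. Convexity.** Assume (C1), and define the single-step quantities
$$d_k=x_k-x_{k-1},\quad v_k=Ad_k,\quad\Delta_k=t_k-t_{k-1},\quad\gamma_k=h_k-h_{k-1},\quad\delta_k=d_k(0)=\gamma_k+\tau_k .$$
By Theorem 2.2, $\Delta_k$ and $\gamma_k$ are positive. The vectors $v_1,\dots,v_\ell$ form an orthogonal basis of $\mathcal Q_\ell=\mathcal U_\ell$, with $r_k=\sum_{i>k}v_i$ and
$$v_i^Hd_k=d_i^HAd_k=\begin{cases}\delta_k\Delta_i,&i>k,\\ \gamma_k\Delta_k,&i=k,\\ \bar\delta_i\Delta_k,&i<k.\end{cases} \tag{2.6}$$

**THEOREM 2.5.** *For MINRES on an hpd system, and more generally for rational MINRES with all $\tau_k\in\mathcal S_2$, the quotients*
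$$\frac{\|x_k\|-\|x_{k-1}\|}{\|r_{k-1}\|^2-\|r_k\|^2}\qquad(1\le k\le\ell)$$
*are positive and nondecreasing. Thus the polygon through the points $(\|r_k\|^2,\|x_k\|)$ is the graph of a convex function.*

*Proof.* Put $w_k=d_k/\Delta_k$ and let $1\le k<\ell$. Expanding in the basis $\{v_i\}$ by means of (2.6), we find
$$w_{k+1}-w_k=\frac{\bar\tau_k}{\Delta_k}v_k+\zeta r_k+\frac{\tau_{k+1}}{\Delta_{k+1}}r_{k+1},\qquad\zeta=\frac{\gamma_{k+1}}{\Delta_{k+1}}-\frac{\delta_k}{\Delta_k}.$$
The Cauchy–Schwarz inequality for $d_{k+1}^HAd_k$ gives
$$\frac{\gamma_{k+1}}{\Delta_{k+1}}\ge\frac{|\delta_k|^2}{\gamma_k\Delta_k}\ge\frac{\gamma_k+2\operatorname{Re}\tau_k}{\Delta_k}=\frac{\delta_k+\bar\tau_k}{\Delta_k}.$$
Thus $\zeta-\bar\tau_k/\Delta_k$ is real and nonnegative, and all three coefficients in $w_{k+1}-w_k$ lie in the convex cone $\mathcal S_2$. So do the numbers
$$v_k^Hx_k=(\sigma_{k-1}+\gamma_k)\Delta_k,\qquad r_k^Hx_k=\sigma_k\|r_k\|^2,\qquad r_{k+1}^Hx_k=\sigma_k\|r_{k+1}\|^2 .$$
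The cone is closed under conjugation, and a product of two of its elements has nonnegative real part. Hence $\operatorname{Re}\,(w_{k+1}-w_k)^Hx_k\ge0$.

Define $f(t)=\|x_{k-1}+(t-t_{k-1})w_k\|$ on $[t_{k-1},t_k]$ for $1\le k\le\ell$. This function is continuous, and is convex on each interval. At an interior point $t_k$ its derivative jumps by $\operatorname{Re}\,(w_{k+1}-w_k)^Hx_k/\|x_k\|\ge0$. It is therefore convex on $[0,t_\ell]$. The quotients are its successive chord slopes, and the first is positive. □

Under these hypotheses, two consecutive iterates yield the computable bound
$$\|x^*\|\ge\|x_k\|+\frac{\|r_k\|^2}{\|r_{k-1}\|^2-\|r_k\|^2}\big(\|x_k\|-\|x_{k-1}\|\big).$$
This can certify that $x^*$ lies outside a trust region before any iterate leaves it.

**2.4. Errors.** For ordinary MINRES, the errors decrease in both the 2-norm and the energy norm [9], [4, Thms 2.4, 2.5]. Only the first of our three conditions is needed to retain this behavior.

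**THEOREM 2.6.** *Under* (C1), *rational MINRES on an hpd system has strictly decreasing errors $\|x^*-x_k\|$ and $\|x^*-x_k\|_A$. If* (C1) *fails, each of them increases at some step on some hpd system.*

*Proof.* Assume (C1). By Theorem 2.1(d),
$$\chi(\lambda)\equiv\frac{\psi_k}{\psi_{k-1}}=(1+\tau_k\lambda)\frac{\pi_{k-1}}{\pi_k}=1+\delta_k\lambda+\chi_2\lambda^2+\cdots,\qquad\operatorname{Re}\chi_2\ge0 . \tag{2.7}$$
Since $d_k(\lambda)=\phi_k(\chi-1)/\lambda$, equation (2.1) gives $d_k=\delta_kr_k+Az$ with $z\in\mathcal Q_k$ and $z(0)=\chi_2$. Put $e=x^*-x_k$, so that $Ae=r_k$. By Theorem 2.2(b),
$$e^Hd_k=\delta_k\|e\|_A^2+\chi_2\|r_k\|^2,\qquad e^HAd_k=\delta_k\|r_k\|^2 .$$
Both numbers have nonnegative real part. As $x^*-x_{k-1}=e+d_k$ and $d_k\ne0$, both errors decrease strictly. The converse is Theorem 4.3(b). □

**2.5. MINARES and related methods.** For real $\mu>1$, let $x_k^{(\mu)}$ minimize $\|A^{\mu/2}(x^*-x)\|$ over $\mathcal Q_k$. With all $\tau_k=0$, the choice $\mu=2$ is MINRES and $\mu=4$ is MINARES [15]. The vector $A^{\mu/2-1}x_k^{(\mu)}$ is the rational MINRES iterate for the right-hand side $A^{\mu/2-1}b$. Consequently, $\|x_k^{(\mu)}\|$ is nondecreasing on every hpd system if and only if the same is true of the rational MINRES quantity
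$$F_k\equiv(Ax_k)^HA^{-\mu}(Ax_k). \tag{2.8}$$

**THEOREM 2.7.** *Let $\mu>1$, and let $\Omega\subseteq\mathbb C$ contain a nonzero number. The norms $\|x_k^{(\mu)}\|$ are nondecreasing for every sequence $\tau_k\in\Omega$ and every hpd system if and only if $\mu$ is an integer and $\Omega\subseteq\mathcal S_\mu$.*

*Proof.* Necessity follows from Theorem 4.3(d). For sufficiency, let $s$ be small and real, and define the Hermitian matrix
$$G=A(A-sI)^{-1}=\sum_{m\ge0}s^mA^{-m}.$$
For $x\in\mathcal Q_k$, the function $\lambda x(\lambda)-s\,x(s)\psi_k(s)\phi_k(\lambda)$ vanishes at $\lambda=s$, and its numerator over $q_k$ has degree at most $k$. It therefore equals $(\lambda-s)z(\lambda)$ for some $z\in\mathcal Q_k$. Since $G(A-sI)z=Az\in\mathcal U_k$,
$$w^HGAx=s\,x(s)\psi_k(s)\,w^HGr_k\qquad\text{for all }w\perp\mathcal U_k .$$
Apply this at index $k-1$ with $(x,w)=(x_{k-1},v_k)$, and at index $k$ with $(x,w)=(d_k,r_k)$. Using $r_{k-1}=v_k+r_k$ and (2.7), we obtain
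$$v_k^HGAx_{k-1}=\big(\psi_{k-1}(s)-1\big)\Big[v_k^HGv_k+\big(\overline{\chi(s)}-1\big)r_k^HGr_k\Big].$$

Now compare coefficients of $s^\mu$. By Theorem 2.1(d), the coefficient on the right is a nonnegative combination of products of at most $\mu$ numbers $\tau_i$ or $\bar\tau_i$. Each product has nonnegative real part because $\tau_i\in\mathcal S_\mu$. Hence
$$F_k-F_{k-1}=2\operatorname{Re}\,v_k^HA^{-\mu}(Ax_{k-1})+v_k^HA^{-\mu}v_k>0 .\qquad\square$$

## 3. Backward errors

For tolerances $\alpha,\beta\ge0$, not both zero, the normwise relative backward error of $x_k$ is
$$\xi_k=\frac{\|r_k\|}{\alpha\|A\|\|x_k\|+\beta\|b\|};$$
see [4, §3], where $\|A\|$ is the Frobenius norm. Fong and Saunders deduce monotonic backward errors from the growth of $\|x_k\|$. In the rational setting the two properties separate, because backward errors do not require (C3).

**THEOREM 3.1.** *Assume* (C1). *If* (C2) *holds, then for rational MINRES on an hpd system, $\xi_k$ decreases strictly for $1\le k\le\ell$. If* (C2) *fails, then $\|r_k\|/\|x_k\|$ increases at some step on some hpd system.*

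*Proof.* Let $j=k-1\ge1$. Condition (C1) and the identity $2c_j=a_j^2-\sum_{i\le j}\tau_i^2$ give
$$|\sigma_j|^2+2\operatorname{Re}\omega_j\ge|a_j|^2+2\operatorname{Re}c_j=2(\operatorname{Re}a_j)^2-\sum_{i\le j}\operatorname{Re}(\tau_i^2)\ge0 .$$
By Theorem 2.2(c), (d),
$$\|P_kx_k\|^2\ge\|P_jx_j\|^2+\Delta_k\big(|\sigma_j|^2+2\operatorname{Re}\omega_j+2\gamma_k\operatorname{Re}\sigma_j\big)\ge\|P_jx_j\|^2 .$$
Under (C2), $|\sigma_k|^2=h_k^2+2h_k\operatorname{Re}a_k+|a_k|^2$ increases strictly. Since $\|r_k\|$ decreases strictly, both $\|b\|/\|r_k\|$ and
$$\frac{\|x_k\|^2}{\|r_k\|^2}=|\sigma_k|^2+\frac{\|P_kx_k\|^2}{\|r_k\|^2}$$
increase strictly for $k<\ell$. So does $1/\xi_k$, and $\xi_\ell=0$. The converse is Theorem 4.3(c). □

## 4. Extremal systems

Here we construct systems showing that the growth bound is sharp and that the conditions on the poles are necessary. We then relax the assumption $A\succ0$.

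**4.1. Prescribed residual norms.** In the spirit of Greenbaum, Pták, and Strakoš [6], fix any numbers $R_0>R_1>\dots>R_\ell=0$. With $e_i$ the unit vectors of $\mathbb C^\ell$, put
$$b_i=\sqrt{R_{i-1}-R_i},\qquad\hat r_k=\sum_{i>k}b_ie_i,\qquad b=\hat r_0 .$$
Then $\hat r_i^T\hat r_j=R_{\max(i,j)}$. For real parameters $\gamma_1,\dots,\gamma_\ell$, let $H$ be the Hermitian matrix with
$$H_{kk}=\gamma_k,\qquad H_{ik}=(\gamma_k+\tau_k)\,b_i/b_k\quad(i>k). \tag{4.1}$$
Such diagonal-plus-semiseparable matrices are known to be associated with rational Krylov subspaces [3].

**THEOREM 4.1.** *Assume* (C1). *If $H\succ0$, then rational MINRES applied to $A=H^{-1}$ and $b$ has residuals $r_k=\hat r_k$. Conversely, every hpd system with $\|r_k\|^2=R_k$ for $0\le k\le\ell$ is, after restriction to $\mathcal Q_\ell$, unitarily equivalent to a system of this form.*

*Proof.* For the first claim it suffices to show that $\mathcal U_k=\operatorname{span}\{e_1,\dots,e_k\}$. Suppose this holds for $k-1$. By (4.1),
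$$(I+\tau_kA)He_k=(H+\tau_kI)e_k\in\operatorname{span}\{b\}+\mathcal U_{k-1}.$$
Every vector in the space on the right has the form $p(A)q_{k-1}(A)^{-1}b$ with $\deg p<k$. Hence $He_k\in\mathcal Q_k$ and $e_k\in\mathcal U_k$. Since $\dim\mathcal U_k\le k$, the induction is complete.

For the converse, (2.6) shows that $A^{-1}$ has the matrix (4.1) in the orthonormal basis $\{v_k/\|v_k\|\}$. The right-hand side has coordinates $b_k$ in that basis. □

Part (b) of the next theorem describes every possible history of norms for ordinary MINRES. Its proof uses the counterpart of the expansion of CG iterates in terms of residuals [9, 14].

**THEOREM 4.2.** *Let $R_0>\dots>R_\ell=0$ be given.*

(a) *Under* (C1), *for each $\epsilon>0$ there is an hpd system on which rational MINRES has $\|r_k\|^2=R_k$ for all $k$ and $\|x_k\|<(1+\epsilon)(t_k/t_j)\|x_j\|$ for all $1\le j<k\le\ell$.*

(b) *Positive numbers $X_1,\dots,X_\ell$ are the solution norms of ordinary MINRES on some hpd system with $\|r_k\|^2=R_k$ if and only if there exist $g_0,\dots,g_{\ell-1}>0$ such that*
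$$X_k^2=\sum_{i,j=0}^{k-1}g_ig_j(R_i-R_k)(R_j-R_k)R_{\max(i,j)}\qquad(1\le k\le\ell). \tag{4.2}$$

*Proof.* Change parameters by writing $\gamma_k=b_k^2(g_0+\dots+g_{k-1})$. Then
$$H=\sum_{i=0}^{\ell-1}g_i\hat r_i\hat r_i^T+T,$$
where $T$ does not depend on the $g_i$ and vanishes for ordinary MINRES. The vectors $\hat r_0,\dots,\hat r_{\ell-1}$ are independent.

(a) Take $g_0=N^2$ and $g_i=N$ for $i\ge1$. Then $H\succ0$ for large $N$, and $H/N^2\to bb^T$ as $N\to\infty$. Hence $x_k/N^2=H(b-\hat r_k)/N^2\to t_kb$ for every $k$.

(b) With $T=0$, we have $H\succ0$ exactly when all $g_i>0$, and then
$$x_k=H(b-\hat r_k)=\sum_{i<k}g_i(R_i-R_k)\hat r_i .$$
Take norms and apply Theorem 4.1. □

The right side of (4.2) is strictly increasing and unbounded as a function of $g_{k-1}>0$. The $g_i$ can therefore be recovered one at a time. Given the residual norms and $X_1,\dots,X_{k-1}$, the attainable values of $X_k$ are precisely those above the value obtained by setting $g_{k-1}=0$.

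**4.2. Why are the conditions needed?** Two families of real diagonal systems account for all the restrictions on the poles.

**THEOREM 4.3.** *Let $\tau_1,\tau_2,\dots$ be any complex numbers. In each statement below, the monotonicity is assumed to hold for rational MINRES on every hpd system.*

(a) *If $\|x_k\|$ is nondecreasing, then* (C1), (C2), *and* (C3) *hold.*

(b) *If $\|x^*-x_k\|$ is nonincreasing, then* (C1) *holds. The same is true with $\|x^*-x_k\|_A$.*

(c) *If $\|x_k\|/\|r_k\|$ is nondecreasing for $k<\ell$, then* (C2) *holds.*

(d) *If $\tau_k\equiv\tau\ne0$, $\mu>1$, and $F_k$ in (2.8) is nondecreasing, then $\mu$ is an integer and $\tau\in\mathcal S_\mu$.*

*Proof.* Fix $k\ge1$ and distinct positive numbers $z_1,\dots,z_k$, none equal to any $-\tau_i$. Such choices are dense among positive $k$-tuples. Let $A^\circ=\operatorname{diag}(1/z_1,\dots,1/z_k)$, and let $b^\circ$ have positive entries $b_i$.

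*Family I: the system $(A^\circ,b^\circ)$.* Here $\ell=k$. Put $f(z)=\prod_{i<k}(z+\tau_i)$. The hyperplane $\mathcal U_{k-1}$ consists of the vectors with entries $b_ip(z_i)/f(z_i)$, where $\deg p\le k-2$. Define $w$ by
$$\bar w_i=\frac{f(z_i)}{b_i\prod_{m\ne i}(z_i-z_m)} .$$
The divided difference on $z_1,\dots,z_k$ is $0$ for each such $p$, and is $1$ for $f$. Thus $w\perp\mathcal U_{k-1}$ and $w^Hb^\circ=1$, so that $r\equiv r_{k-1}=w/\|w\|^2$. It follows that
$$F_k-F_{k-1}=2\operatorname{Re}\,r^H(A^\circ)^{-\mu}b^\circ-r^H(A^\circ)^{-\mu}r<2\|r\|^2\operatorname{Re}\,(z^\mu f)[z_1,\dots,z_k], \tag{4.3}$$
where the brackets denote the divided difference. If $F_k\ge F_{k-1}$ always holds, we may let the nodes coalesce to obtain
$$\operatorname{Re}\frac{1}{(k-1)!}\frac{d^{k-1}}{dz^{k-1}}\big(z^\mu f(z)\big)\ge0\qquad(z>0). \tag{4.4}$$

For $\mu=2$ we have $F_k=\|x_k\|^2$, and (4.4) reads
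$$\binom{k+1}{2}z^2+kz\operatorname{Re}a_{k-1}+\operatorname{Re}c_{k-1}\ge0 .$$
Letting $z\to0$ shows that the hypothesis of (a) implies (C3). For $k=2$ we have $c_1=0$, and dividing by $z$ first gives $\operatorname{Re}\tau_1\ge0$.

For (d), put $j=k-1$ and $\vartheta=\arg\tau\in(-\pi,\pi]$. Multiplying (4.4) by $z^{j-\mu}$ and letting $z\to0$ gives
$$\binom{\mu}{j}\cos j\vartheta\ge0\qquad(j\ge1).$$
In particular $|\vartheta|\le\pi/2$. Suppose that $\mu$ is not an integer. The binomial coefficients are then nonzero and eventually alternate in sign, so the numbers $\cos j(\vartheta+\pi)$ are eventually all nonnegative or all nonpositive. Their partial sums are bounded because $e^{\mathrm i(\vartheta+\pi)}\ne1$. They must therefore tend to zero, which contradicts $\cos2y=2\cos^2y-1$.

Hence $\mu$ is an integer and $\cos j\vartheta\ge0$ for $1\le j\le\mu$. If $2\le j\le\mu$ and $(j-1)|\vartheta|\le\pi/2$, then $j|\vartheta|\le\pi$, and so $j|\vartheta|\le\pi/2$. By induction, $\tau\in\mathcal S_\mu$. This proves (d).

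*Family II: one additional small eigenvalue.* Take $b^\circ=(1,\dots,1,\epsilon)^T$, and mark the quantities of Family I with a circle. As $\epsilon\to0$, the last entry of $w$ dominates, so
$$h_k^\circ=z_1+\dots+z_k,\qquad h_{k-1}^\circ=h_k^\circ-\frac{w^H(A^\circ)^{-1}w}{\|w\|^2}\to h\equiv z_1+\dots+z_{k-1}.$$
By Theorem 2.1(c),
$$\sigma_{k-1}^\circ\to a_{k-1}+h,\qquad\sigma_k^\circ=a_k+h+z_k . \tag{4.5}$$

Now fix $\epsilon$ and $M>0$, and consider
$$A=\begin{pmatrix}A^\circ&\\&\nu\end{pmatrix},\qquad b=\begin{pmatrix}b^\circ\\M\end{pmatrix},$$
where $\nu\to0$ through positive values that are not poles. For $j\le k$, the additional row changes the normal equations for the numerator of $x_j(\lambda)$ by $O(\nu)$. The limiting equations are those of $(A^\circ,b^\circ)$, which are nonsingular. Hence
$$x_j\to\begin{pmatrix}x_j^\circ\\M\sigma_j^\circ\end{pmatrix},\qquad r_j\to\begin{pmatrix}r_j^\circ\\M\end{pmatrix}.$$

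Under the hypothesis of (a) or (c), letting $\nu\to0$ and then $M\to\infty$ gives $|\sigma_{k-1}^\circ|\le|\sigma_k^\circ|$. For $k\ge2$, (4.5) and continuity now yield
$$|a_{k-1}+h|\le|a_k+h+z_k|\qquad\text{for all }h,z_k\ge0 .$$
Taking $h=z_k=0$ gives (C2), which is trivial for $k=1$. Taking $z_k=0$ and $h\to\infty$ gives $\operatorname{Re}\tau_k\ge0$. This completes (a) and (c).

Finally, the last entry of $x^*-x_j$ is $M(1/\nu-x_j(\nu))$. Put $D=2M^2\operatorname{Re}(\sigma_k^\circ-\sigma_{k-1}^\circ)$. As $\nu\to0$,
$$\nu\big(\|x^*-x_{k-1}\|^2-\|x^*-x_k\|^2\big)\to D,\qquad\|x^*-x_{k-1}\|_A^2-\|x^*-x_k\|_A^2\to D+C,$$
where $C$ does not depend on $M$. Either hypothesis in (b) therefore forces $\operatorname{Re}(\sigma_k^\circ-\sigma_{k-1}^\circ)\ge0$. By (4.5), $\operatorname{Re}\tau_k+z_k\ge0$. Letting $z_k\to0$ gives (C1). □

As an illustration, take $A=\operatorname{diag}(1,\frac12,\frac13)$, $b=(1,1,1)^T$, and $\tau_k\equiv1+7\mathrm i$. For $\mu=2$ and $k=3$, the divided difference in (4.3) has real part $25+12-48=-11$. Thus $\|x_2\|>\|x^*\|$, although all poles lie in the open left half-plane and, by Theorems 2.6 and 3.1, the errors and backward errors decrease at every step.

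**4.3. Indefinite systems.** Liu and Roosta [13] show that ordinary MINRES on a symmetric system has increasing solution norms until nonpositive curvature is detected, that is, while $A$ remains positive definite on the Krylov subspace. The sharp bound holds under the same hypothesis.

**THEOREM 4.4.** *Let $A$ be Hermitian, possibly indefinite or singular, with all $I+\tau_iA$ nonsingular. Let $1\le j<k\le\ell$, and suppose that (2.2) holds and that $x^HAx>0$ for all nonzero $x\in\mathcal Q_k$. Then (1.2) holds for this pair $j,k$.*

*Proof.* The matrix $A$ is injective on $\mathcal Q_k$. For $i\le k$, the iterates $x_i$ and operators $B_i$ are therefore well defined, and $B_i\succ0$. The proofs of Theorems 2.1–2.3 use positivity of $A$ only on $\mathcal Q_k$ and never use $A^{-1}$, so they apply unchanged. □

## 5. Conclusions

On a positive-definite system, the MINRES solution norm grows at least in proportion to the reduction achieved in the squared residual norm. Each further unit of that reduction costs at least as much solution norm as the one before. The proportional bound is sharp for every residual history, and it holds for every sequence of poles that guarantees monotonic solution norms at all.

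Table 5.1 collects the results. The three kinds of monotonicity that Fong and Saunders established together for MINRES correspond, for rational MINRES, to three successively smaller classes of pole sequences. All three are retained if the poles are negative real numbers, or lie within $45^\circ$ of the negative real axis. For the solution norms of MINARES, the corresponding sharp angle is $22.5^\circ$ (Theorem 2.7).

**TABLE 5.1.** *Properties that hold on every hpd system ($\nearrow$ nondecreasing, $\searrow$ nonincreasing).*

| Quantity | MINRES | Rational MINRES |
|---|---|---|
| $\Vert x^*-x_k\Vert$ and $\Vert x^*-x_k\Vert_A$ | $\searrow$ [9, 4] | iff (C1) (Thm 2.6) |
| $\Vert r_k\Vert/\Vert x_k\Vert$ | $\searrow$ [4] | given (C1), iff (C2) (Thm 3.1) |
| $\Vert x_k\Vert$ | $\nearrow$ [4] | iff (C1)–(C3) (Thm 2.4) |
| $\Vert x_k\Vert/(\Vert b\Vert^2-\Vert r_k\Vert^2)$ | $\nearrow$ (Thm 2.4) | iff (C1)–(C3) (Thm 2.4) |
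| $\Vert x_k\Vert$ as a function of $\Vert r_k\Vert^2$ | convex (Thm 2.5) | if all $\tau_k\in\mathcal S_2$ (Thm 2.5) |

## REFERENCES

[1] H. Al Daas and D. Palitta, *Minimal residual rational Krylov subspace method for sequences of shifted linear systems*, arXiv:2507.00267, 2025.

[2] M.-A. Dahito and D. Orban, *The conjugate residual method in linesearch and trust-region methods*, SIAM J. Optim., 29 (2019), pp. 1988–2025.

[3] D. Fasino, *Rational Krylov matrices and QR steps on Hermitian diagonal-plus-semiseparable matrices*, Numer. Linear Algebra Appl., 12 (2005), pp. 743–754.

[4] D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: An empirical comparison*, SQU Journal for Science, 17:1 (2012), pp. 44–62.

[5] A. Frommer, *Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices*, Electron. Trans. Numer. Anal., 35 (2009), pp. 118–128.

[6] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

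[7] S. Güttel, *Rational Krylov approximation of matrix functions: Numerical methods and optimal pole selection*, GAMM-Mitt., 36 (2013), pp. 8–31.

[8] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[9] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[10] S. Kindermann, *Regularization of linear inverse problems by rational Krylov methods*, arXiv:2601.10389, 2026.

[11] S. Kindermann and W. Zellinger, *A rational conjugate gradient method for linear ill-conditioned problems*, arXiv:2306.03670, 2023.

[12] Y. Liu, A. Milzarek, and F. Roosta, *Obtaining pseudo-inverse solutions with MINRES*, arXiv:2309.17096, 2023.

[13] Y. Liu and F. Roosta, *MINRES: From negative curvature detection to monotonicity properties*, SIAM J. Optim., 32 (2022), pp. 2636–2661.

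[14] G. Meurant and P. Tichý, *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG*, Numer. Algorithms, 82 (2019), pp. 937–968.

[15] A. Montoison, D. Orban, and M. A. Saunders, *MinAres: An iterative solver for symmetric linear systems*, arXiv:2310.01757, 2023.

[16] C. C. Paige, B. N. Parlett, and H. A. van der Vorst, *Approximate solutions and eigenvalue bounds from Krylov subspaces*, Numer. Linear Algebra Appl., 2 (1995), pp. 115–133.

[17] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[18] A. Ruhe, *Rational Krylov sequence methods for eigenvalue computation*, Linear Algebra Appl., 58 (1984), pp. 391–405.

[19] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[20] M. Schweitzer, *Monotone convergence of the extended Krylov subspace method for Laplace–Stieltjes functions of Hermitian positive definite matrices*, Linear Algebra Appl., 507 (2016), pp. 486–498.

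[21] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.
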